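# LOCAL CONVERGENCE OF THE METHOD OF MULTIPLIERS IN HILBERT SPACES WITHOUT ERROR BOUNDS OR SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the method of multipliers for equality-constrained variational problems in Hilbert spaces, allowing the derivative of the constraints to have nonclosed range. In that case the Lipschitzian error bound underlying the local theory of degenerate problems is false. We replace it by an inequality valid near any *uniformly noncritical* Lagrange multiplier. Under a Gårding inequality, uniform noncriticality is the usual (strong) noncriticality. For twice continuously differentiable optimization problems, it holds exactly when the Hessians of the augmented Lagrangian have uniformly bounded inverses for all large penalty parameters.

Near such a multiplier, and for arbitrary penalty parameters above a fixed threshold, the subproblems have unique local solutions and the resulting primal-dual iterates converge strongly. For the exact method with a fixed penalty, the primal error is $o(k^{-1/2})$ and the infeasibility is $o(k^{-1})$. Neither estimate can be improved in general. If the constraints are regular in one space but are penalized in a larger one, we prove primal convergence for a sufficiently large first penalty even when the uniformly noncritical multiplier lies outside the penalty space.

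For closed range we obtain linear and superlinear rates, answering two questions of Izmailov, Kurennoy and Solodov. In that case we also prove superlinear convergence of stabilized SQP for semismooth data.

**Key words:** variational problem, method of multipliers, noncritical Lagrange multiplier, nonclosed range, Gårding inequality, stabilized SQP.

**AMS subject classifications.** 49M37, 65J15, 65K15, 90C48.

# 1 Introduction

The method of multipliers of Hestenes [13] and Powell [22] is often applied to problems with irregular constraints. This paper treats its local convergence when the irregularity excludes a Lipschitzian error bound, and the problem has no convexity or monotonicity to compensate.

Let $X$ and $Y$ be real Hilbert spaces. For $F:X\to X$ and a differentiable $h:X\to Y$, consider the variational problem

$$x\in D,\qquad \langle F(x),\xi\rangle\ge0\quad\forall\xi\in T_D(x), \tag{1.1}$$

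where $D=h^{-1}(0)$ and $T_D(x)$ is the contingent cone. Its Lagrange system is

$$G(x,\lambda):=F(x)+h'(x)^*\lambda=0,\qquad h(x)=0. \tag{1.2}$$

We write $\mathcal M(\bar x)$ for the set of multipliers $\lambda$ satisfying (1.2) with $x=\bar x$. The case $F=f'$ corresponds to minimizing $f$ over $D$.

Given $\lambda^k\in Y$, an inverse penalty parameter $\sigma_k>0$ and a tolerance $\tau_k\ge0$, the method computes $(x^{k+1},\lambda^{k+1})$ such that

$$\Big\|G(x^{k+1},\lambda^k)+\frac1{\sigma_k}h'(x^{k+1})^*h(x^{k+1})\Big\|\le\tau_k, \tag{1.3}$$

$$\lambda^{k+1}=\lambda^k+\frac1{\sigma_k}h(x^{k+1}). \tag{1.4}$$

The left-hand side of (1.3) equals $\|G(x^{k+1},\lambda^{k+1})\|$. The method is *exact* if all $\tau_k$ are zero.

In finite dimensions, Fernández and Solodov [5] proved local convergence under the second-order sufficient condition (SOSC), without constraint qualifications. Hang and Sarabi [11] extended this to composite problems under a calmness assumption. For equality constraints, Izmailov, Kurennoy and Solodov [17] replaced SOSC by strong noncriticality of the multiplier. They obtained a superlinear rate when $\sigma_k$ is a power of the residual and, for optimization problems, a linear rate for fixed $\sigma_k=\sigma$ in a neighborhood depending on $\sigma$. They asked whether $\sigma_k$ may tend to zero arbitrarily, and whether the neighborhood can be chosen independently of $\sigma$. They also raised the problem of removing twice differentiability from the theory of stabilized sequential quadratic programming (sSQP).

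These analyses follow Fischer [6] in relying on the error bound

$$\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M(\bar x))\le\ell\,\|(G(x,\lambda),h(x))\|. \tag{1.5}$$

Taking $x=\bar x$ shows that (1.5) forces $h'(\bar x)$ to have closed range. Thus the error bound contains a constraint qualification, one that is automatic in finite dimensions. It fails whenever $h'(\bar x)$ is compact and of infinite rank. This happens, for example, when a pointwise constraint on $H^1$ functions is penalized in $L^2$, as is customary in nonlinear mechanics [8].

Known local results in infinite dimensions assume surjectivity [15], an error bound [19], or, for sSQP, a Fredholm derivative [26]. Convergence without error bounds is known for convex problems [23, 8, 7, 25], for problems that reduce locally to convex ones [24], and for related iterations under conditions of tangential cone type [1]. The analysis in [20] concerns limit points of a safeguarded method whose penalty parameters may be unbounded. We know of no result covering indefinite or nonmonotone problems with nonlinear constraints and nonclosed range.

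We give such a result under an assumption on the linearized problem, which we call uniform noncriticality. The mappings $F$ and $h'$ are locally Lipschitz and satisfy a further condition that is automatic in finite dimensions or when they are continuously differentiable. Theorem 3.1 shows that, near a uniformly noncritical multiplier and for arbitrary $\sigma_k$ below a fixed threshold, the exact method has a unique local trajectory. This trajectory converges strongly, and

$$\|x^k-\bar x\|=o(t_k^{-1/2}),\qquad \|h(x^k)\|=o(t_k^{-1}),\qquad\text{where}\quad t_k=\sum_{j=0}^{k-1}\frac1{\sigma_j}. \tag{1.6}$$

If $\sigma_0$ is small enough, only the projection of $\lambda^0$ onto $\mathcal M(\bar x)$ has to be close to the multiplier. Theorem 4.1 proves primal convergence when the multiplier does not belong to $Y$, provided $h$ is smooth into a smaller space and $h'(\bar x)$ maps onto that space.

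The main observation is that noncriticality, although it allows an indefinite Hessian on the tangent space, implies a monotonicity-type inequality in the dual variables. The use of hypomonotonicity for proximal and multiplier methods goes back to [21, 16], and estimates of order $1/t_k$ for the convex proximal point method to [3, 10]. Our inequality has an additional error term caused by the curvature of the constraints, and no dual objective function is available.

Section 2 characterizes uniform noncriticality and derives this inequality. Section 3 contains the convergence theorem, examples, and the answers to the first two questions of [17]. Section 4 treats multipliers outside $Y$, and Section 5 treats sSQP. Section 6 lists what remains open. The Appendix contains two lemmas used in the proofs.

We write $u=(x,\lambda)$, $\Phi(u)=(G(x,\lambda),h(x))$, $\rho(u)=\|\Phi(u)\|$ and $B=h'(\bar x)$. Unmarked norms are those of $X$, $Y$ or $X\times Y$. For an operator $H$ on $X$ we set $H_\sigma=H+\sigma^{-1}B^*B$. The letter $C$ denotes constants that may change from line to line, but do not depend on the iterates or the penalty parameters.

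# 2 Preliminaries

We let $h$ take values in a Hilbert space $Z$ densely embedded in $Y$, with $\|y\|\le\|y\|_Z$. Then $Y$ is densely embedded in $Z^*$, whose norm satisfies $\|\eta\|_*\le\|\eta\|$. Multipliers are sought in $Z^*$, while the method uses the inner product of $Y$. The case $Z\ne Y$ is needed only in Section 4.

The following assumptions hold throughout.

**(A1)** The point $\bar u=(\bar x,\bar\lambda)\in X\times Z^*$ solves (1.2). Near $\bar x$, the mapping $F$ is Lipschitz-continuous and $h:X\to Z$ has a Lipschitz-continuous Fréchet derivative.

**(A2)** There is a nonempty convex set $\mathcal H$ of bounded operators on $X$, compact in the operator norm, such that for every $\omega>0$ and all $x,x'$ close enough to $\bar x$,

$$\min_{H\in\mathcal H}\|G(x,\bar\lambda)-G(x',\bar\lambda)-H(x-x')\|\le\omega\|x-x'\|. \tag{2.1}$$

Thus $\mathcal H$ generates a strict prederivative in the sense of Ioffe [14]. If $F$ and $h'$ are continuously differentiable, we take $\mathcal H=\{\frac{\partial G}{\partial x}(\bar u)\}$. In finite dimensions, (A2) always holds with the Clarke generalized Jacobian $\mathcal H=\partial_xG(\bar u)$, by its upper semicontinuity and the mean-value theorem [4, Section 2.6].

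We fix $L$ that bounds the norms of the elements of $\mathcal H$ and is a Lipschitz constant near $\bar x$ for $h$, $h'$ and all $G(\cdot,\lambda)$ with $\|\lambda-\bar\lambda\|_*\le1$.

## 2.1 Uniformly noncritical Lagrange multipliers

Following [17], we call $\bar\lambda$ *strongly noncritical* if

$$H\xi\notin(\ker B)^\perp\qquad\forall H\in\mathcal H,\ \ \forall\xi\in\ker B\setminus\{0\}. \tag{2.2}$$

When $\mathcal H$ is a singleton we say *noncritical*. In infinite dimensions, (2.2) alone does not give convergence (Example 3.2), and we need a quantitative version.

**Definition 2.1** The multiplier $\bar\lambda$ is *uniformly noncritical* if there exist $\gamma_0,r_0>0$ such that, for every $H\in\mathcal H$,

$$\gamma_0\|\xi\|^2+\langle\eta,B\xi\rangle\le r_0\big(\|H\xi+B^*\eta\|^2+\|B\xi\|^2\big)\qquad\forall(\xi,\eta)\in X\times Y, \tag{2.3}$$

and $H_\sigma$ is invertible for all sufficiently small $\sigma>0$.

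We say that the *Gårding inequality* holds if there are $\alpha>0$, $\beta\ge0$ and a compact operator $K$ on $X$ such that

$$\langle H\xi,\xi\rangle+\beta\|B\xi\|^2+\|K\xi\|^2\ge\alpha\|\xi\|^2\qquad\forall H\in\mathcal H,\ \ \forall\xi\in X. \tag{2.4}$$

This is a condition of Legendre type [12]. It is automatic in finite dimensions, and it allows any finite number of directions of negative curvature in $\ker B$.

**Proposition 2.1**

*(a) Uniform noncriticality implies (2.2). Under (2.4), the two properties are equivalent.*

*(b) If $\mathcal H=\{H\}$ with $H$ self-adjoint, then $\bar\lambda$ is uniformly noncritical if and only if the operators $H_\sigma$ have uniformly bounded inverses for all sufficiently small $\sigma>0$.*

**Proof.** Taking $\eta=B\xi/\sigma$ shows that (2.3) implies

$$\gamma_0\|\xi\|^2\le r_0\|H_\sigma\xi\|^2\qquad\forall\xi\in X,\ \ 0<\sigma\le1/r_0. \tag{2.5}$$

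(a) The space $(\ker B)^\perp$ is the closure of $B^*Y$. If $B\xi=0$ and $H\xi\in(\ker B)^\perp$, then $H\xi+B^*\eta$ can be made arbitrarily small, and (2.3) gives $\xi=0$.

Now assume (2.2) and (2.4). Suppose that, for each $j$, (2.3) with $\gamma_0=1/j$ and $r_0=j$ fails at some $H_j,\xi^j,\eta^j$. Then $\xi^j\ne0$, and we may assume $\|\xi^j\|=1$. Put $w^j=H_j\xi^j+B^*\eta^j$. Since $\langle\eta^j,B\xi^j\rangle=\langle w^j-H_j\xi^j,\xi^j\rangle$, we have

$$j\big(\|w^j\|^2+\|B\xi^j\|^2\big)<\frac1j+\|w^j\|-\langle H_j\xi^j,\xi^j\rangle .$$

Hence $w^j\to0$, $B\xi^j\to0$ and $\limsup\langle H_j\xi^j,\xi^j\rangle\le0$. Along a subsequence, $H_j\to H\in\mathcal H$ and $\xi^j\rightharpoonup\xi\in\ker B$. As $H_j\xi^j-w^j\in(\ker B)^\perp$, also $H\xi\in(\ker B)^\perp$, so $\xi=0$. Then $K\xi^j\to0$, contradicting (2.4). This proves (2.3).

For small $\sigma$, the operator $H_\sigma+K^*K$ is invertible by the Lax–Milgram theorem, and $H_\sigma$ is injective by (2.5). By the Fredholm alternative, $H_\sigma$ is invertible.

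(b) Necessity follows from (2.5). Conversely, let $\|H_\sigma^{-1}\|\le M$ for $\sigma\le\hat\sigma$. Put $T=H_{\hat\sigma}^{-1}$ and $S=BTB^*$. For every $s>0$ the operator $H_{\hat\sigma}+sB^*B$ is invertible, and hence so is $I+sS$. The self-adjoint operator $S$ on $Y$ is therefore positive semidefinite. By the Woodbury identity,

$$T-(H_{\hat\sigma}+sB^*B)^{-1}=W^*W,\qquad W=(s^{-1}I+S)^{-1/2}BT,$$

so $\|W\|^2\le2M$. Since $TB^*=W^*(s^{-1}I+S)^{1/2}$, letting $s\to\infty$ gives

$$\|TB^*\zeta\|^2\le2M\langle S\zeta,\zeta\rangle\qquad\forall\zeta\in Y.$$

Given $(\xi,\eta)$, put $w=H\xi+B^*\eta$, $\zeta=\eta-B\xi/\hat\sigma$ and $v=TB^*\zeta$. Then $\xi=Tw-v$, and

$$\langle\eta,B\xi\rangle=\frac{\|B\xi\|^2}{\hat\sigma}+\langle v,w\rangle-\langle S\zeta,\zeta\rangle\le\frac{\|B\xi\|^2}{\hat\sigma}+M\|w\|^2-\frac{\|v\|^2}{4M}.$$

Together with $\|v\|^2\ge\frac12\|\xi\|^2-M^2\|w\|^2$, this yields (2.3). ■

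In finite dimensions, therefore, our assumption is exactly that of [17].

## 2.2 A substitute for the error bound

For $\varepsilon>0$, let

$$N_\varepsilon=\{(x,\lambda)\in X\times Z^*\mid\|x-\bar x\|\le\varepsilon,\ \|\lambda-\bar\lambda\|_*\le\varepsilon\}.$$

**Lemma 2.1** *Let $\bar\lambda$ be uniformly noncritical.*

*Then there exist $\varepsilon,\gamma,r>0$ such that, for all $u=(x,\lambda)$ and $u'=(x',\lambda')$ in $N_\varepsilon$ with $\lambda-\lambda'\in Y$,*

$$\gamma\|x-x'\|^2+\langle\lambda-\lambda',h(x)-h(x')\rangle\le r\big(\|\Phi(u)-\Phi(u')\|^2+m^2\|\lambda-\lambda'\|_*^2\big), \tag{2.6}$$

*where $m=\min\{\|x-\bar x\|,\|x'-\bar x\|\}$.*

**Proof.** By symmetry, assume $m=\|x-\bar x\|$. Put $\xi=x-x'$, $\eta=\lambda-\lambda'$ and $(a,y)=\Phi(u)-\Phi(u')$. Then

$$a=G(x,\bar\lambda)-G(x',\bar\lambda)+(h'(x)-h'(x'))^*(\lambda'-\bar\lambda)+h'(x)^*\eta .$$

Moreover, $\|y-h'(x)\xi\|_Z\le\frac L2\|\xi\|^2$ and $\|\eta\|_*\le2\varepsilon$. Given $\omega>0$, it follows from (2.1) that for small $\varepsilon$ there is $H\in\mathcal H$ with

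$$\begin{aligned}
\|H\xi+B^*\eta\|&\le\|a\|+\omega\|\xi\|+Lm\|\eta\|_*,\\
\|B\xi\|&\le\|y\|+\omega\|\xi\|,\\
\langle\eta,y\rangle&\le\langle\eta,B\xi\rangle+Lm\|\eta\|_*\|\xi\|+\omega\|\xi\|^2 .
\end{aligned} \tag{2.7}$$

Combining these estimates with (2.3) and Young's inequality, we get

$$\Big(\frac34\gamma_0-\omega-5r_0\omega^2\Big)\|\xi\|^2+\langle\eta,y\rangle\le3r_0\|a\|^2+2r_0\|y\|^2+L^2\Big(3r_0+\frac1{\gamma_0}\Big)m^2\|\eta\|_*^2 .$$

For small $\omega$ this gives (2.6) with $\gamma=\gamma_0/2$. ■

The last term in (2.6) vanishes when either $x$ or $x'$ equals $\bar x$.

**Remark 2.1** Fix $H^0\in\mathcal H$, and join the problem to an affine one by

$$F_s(x)=sF(x)+(1-s)\big(F(\bar x)+H^0(x-\bar x)\big),\qquad h_s(x)=sh(x)+(1-s)B(x-\bar x), \tag{2.8}$$

where $s\in[0,1]$. Since $\mathcal H$ is convex, these problems satisfy (A1) and (A2) with the same $\bar u$, $B$, $\mathcal H$, $L$ and the same neighborhoods in (2.1). So Lemma 2.1 holds for all of them with the same $\varepsilon,\gamma,r$.

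# 3 Main results

In this section $Z=Y$ and $\bar\lambda$ is uniformly noncritical. We take $\varepsilon,\gamma,r$ from Lemma 2.1 and put $N=N_\varepsilon$. We fix $\bar\sigma\le\min\{1,1/(8r)\}$ such that $H^0_\sigma$ is invertible for $\sigma\in(0,\bar\sigma]$. Let $\pi$ be the orthogonal projector onto $\mathcal M(\bar x)=\bar\lambda+\ker B^*$.

An exact step from a dual estimate $\tilde\lambda$ consists in solving

$$G(x,\lambda)=0,\qquad h(x)=\sigma(\lambda-\tilde\lambda). \tag{3.1}$$

This system may have remote solutions, and we consider only those in the fixed neighborhood $N$. A *local trajectory* is a sequence generated by (1.3), (1.4) with $u^k=(x^k,\lambda^k)\in N$ for all $k\ge1$.

Define

$$\Psi_\sigma(u)=\Big(G(x,\lambda),\ \frac{h(x)-\sigma\lambda}{\sqrt\sigma}\Big),\qquad\|(\xi,\eta)\|_\sigma=\big(\|\xi\|^2+\sigma\|\eta\|^2\big)^{1/2}.$$

Then (3.1) reads $\Psi_\sigma(u)=(0,-\sqrt\sigma\,\tilde\lambda)$.

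**Lemma 3.1** *There exists $C_0>0$ such that*

$$\|u-u'\|_\sigma\le C_0\|\Psi_\sigma(u)-\Psi_\sigma(u')\| \tag{3.2}$$

*whenever $\sigma\in(0,\bar\sigma]$, $u,u'\in N$ and $4rm^2\le\sigma$, with $m$ as in Lemma 2.1. The same constant serves for all the problems (2.8).*

**Proof.** Let $(\xi,\eta)=u-u'$ and $(a,b)=\Psi_\sigma(u)-\Psi_\sigma(u')$, so that $h(x)-h(x')=\sigma\eta+\sqrt\sigma\,b$. By (2.6),

$$\gamma\|\xi\|^2+\sigma\|\eta\|^2\le\sqrt\sigma\|\eta\|\|b\|+r\|a\|^2+2r\sigma^2\|\eta\|^2+2r\sigma\|b\|^2+\frac\sigma4\|\eta\|^2 .$$

Use $2r\sigma\le\frac14$ and $\sqrt\sigma\|\eta\|\|b\|\le\frac\sigma4\|\eta\|^2+\|b\|^2$ to obtain

$$\gamma\|\xi\|^2+\frac\sigma4\|\eta\|^2\le r\|a\|^2+\frac54\|b\|^2 .\qquad■$$

The region $4r\|x-\bar x\|^2\le\sigma$ replaces the conic region $\|x-\bar x\|\le M\sigma$ of [17, Lemma 3.1]. By [17, Example 3.1], its parabolic shape cannot be improved.

We measure the quality of a dual estimate by

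$$d_\sigma(\tilde\lambda)=\inf_{\xi\in X}\big(\|\tilde\lambda-\bar\lambda+B\xi\|+\sqrt\sigma\|\xi\|\big).$$

Clearly $d_\sigma(\tilde\lambda)\le\|\tilde\lambda-\bar\lambda\|$. As $\sigma\downarrow0$, this quantity decreases to $\operatorname{dist}(\tilde\lambda-\bar\lambda,\operatorname{im}B)=\|\pi(\tilde\lambda)-\bar\lambda\|$.

**Proposition 3.1** *There exist $\delta_0,C>0$ such that, if $\sigma\in(0,\bar\sigma]$ and $d_\sigma(\tilde\lambda)\le\delta_0$, then (3.1) has exactly one solution $u$ in $N$, and*

$$\|u-\bar u\|_\sigma\le C\sqrt\sigma\,d_\sigma(\tilde\lambda). \tag{3.3}$$

**Proof.** Put $\varepsilon_1=\min\{\varepsilon,1/(2\sqrt r)\}$. On the ball $\{u\mid\|u-\bar u\|_\sigma\le\varepsilon_1\sqrt\sigma\}$, estimate (3.2) holds for all the problems (2.8). For $s=0$ the mapping $\Psi_\sigma$ is affine, and its linear part is invertible because its Schur complement is $H^0_\sigma$.

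Choose $\xi$ with $d:=\|\tilde\lambda-\bar\lambda+B\xi\|+\sqrt\sigma\|\xi\|\le2\delta_0$, and let $u'=(\bar x+\sigma\xi,\bar\lambda)$. Then $\|u'-\bar u\|_\sigma\le\sqrt\sigma\,d$, and

$$\|\Psi_\sigma(u')-(0,-\sqrt\sigma\,\tilde\lambda)\|\le L\sigma\|\xi\|+\sqrt\sigma\|\tilde\lambda-\bar\lambda+B\xi\|+L\sigma^{3/2}\|\xi\|^2\le C\sqrt\sigma\,d .$$

For $\delta_0$ small, independently of $\sigma$, Lemma A.1 gives a solution $u$ of (3.1) in the $\|\cdot\|_\sigma$-ball of radius $\varepsilon_1\sqrt\sigma/2$ around $u'$. By (3.2), $\|u-\bar u\|_\sigma\le C\sqrt\sigma\,d$.

This solution satisfies $4r\|x-\bar x\|^2\le\sigma$. Hence (3.2) applies to $u$ and any other point of $N$, which proves uniqueness. Letting $d$ decrease to $d_\sigma(\tilde\lambda)$ gives (3.3). ■

**Remark 3.1** The same argument shows that for each $\sigma\in(0,\bar\sigma]$ and all sufficiently small $w$, the equation

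$$G(x,\bar\lambda)+\sigma^{-1}h'(x)^*h(x)=w$$

has a solution with $\|x-\bar x\|\le C_0\|w\|$. For twice continuously differentiable optimization problems, uniform noncriticality is also necessary for this stability property. Indeed, replace $w$ by $tw$ and take a weak limit of $(x-\bar x)/t$ as $t\downarrow0$. This gives $\xi$ with $H_\sigma\xi=w$ and $\|\xi\|\le C_0\|w\|$. A surjective self-adjoint operator is invertible, so Proposition 2.1(b) applies.

## 3.1 Convergence without error bounds

Let $\hat\lambda\in\mathcal M(\bar x)$ with $\|\hat\lambda-\bar\lambda\|\le\varepsilon$. Taking $u'=(\bar x,\hat\lambda)$ in (2.6) gives

$$\gamma\|x-\bar x\|^2+\langle\lambda-\hat\lambda,h(x)\rangle\le r\rho(u)^2\qquad\forall u\in N. \tag{3.4}$$

**Proposition 3.2** *Let $\sigma_k\in(0,\bar\sigma]$ and $\tau_k\le\|h(x^{k+1})\|$ for all $k$.*

*Then every step with $u^{k+1}\in N$ satisfies, for all $\hat\lambda$ as above,*

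$$\|\lambda^{k+1}-\hat\lambda\|^2+\frac12\|\lambda^{k+1}-\lambda^k\|^2+\frac{2\gamma}{\sigma_k}\|x^{k+1}-\bar x\|^2\le\|\lambda^k-\hat\lambda\|^2 . \tag{3.5}$$

*Every local trajectory converges strongly to $(\bar x,\lambda^*)$ for some $\lambda^*\in\mathcal M(\bar x)$.*

**Proof.** By (1.4),

$$\|\lambda^k-\hat\lambda\|^2=\|\lambda^{k+1}-\hat\lambda\|^2-\frac2{\sigma_k}\langle\lambda^{k+1}-\hat\lambda,h(x^{k+1})\rangle+\|\lambda^{k+1}-\lambda^k\|^2 .$$

Since $\rho(u^{k+1})^2\le2\sigma_k^2\|\lambda^{k+1}-\lambda^k\|^2$ and $4r\sigma_k\le\frac12$, inequality (3.4) gives (3.5).

For a local trajectory, put $\xi^k=x^k-\bar x$. By (3.5),

$$\sum_{j\ge0}\frac{\|\xi^{j+1}\|^2}{\sigma_j}<\infty ,$$

and in particular $x^k\to\bar x$. Since $t_k\to\infty$, the series $\sum_j1/(\sigma_jt_{j+1})$ diverges by the Abel–Dini theorem. Hence there is a subsequence along which $t_k\|\xi^k\|^2\to0$ and $\lambda^k\rightharpoonup\lambda^*$, where $\|\lambda^*-\bar\lambda\|\le\varepsilon$. We have

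$$\|G(\bar x,\lambda^k)\|\le\|G(u^k)\|+L\|\xi^k\|\le2L\|\xi^k\| .$$

Therefore $\lambda^*\in\mathcal M(\bar x)$ and $\|B^*(\lambda^k-\lambda^*)\|\le2L\|\xi^k\|$.

Summing (1.4), write $\lambda^k-\lambda^*=z^k+Bv^k$, where

$$v^k=\sum_{j<k}\frac{\xi^{j+1}}{\sigma_j},\qquad z^k=\lambda^0-\lambda^*+\sum_{j<k}\frac{h(x^{j+1})-B\xi^{j+1}}{\sigma_j}.$$

The sequence $\{z^k\}$ converges strongly, because the terms of its series are bounded by $L\|\xi^{j+1}\|^2/\sigma_j$. By the Cauchy–Schwarz inequality, $\|v^k\|=O(\sqrt{t_k})$. Along the chosen subsequence, it follows that

$$\|\lambda^k-\lambda^*\|^2=\langle\lambda^k-\lambda^*,z^k\rangle+\langle B^*(\lambda^k-\lambda^*),v^k\rangle\to0 .$$

By (3.5) with $\hat\lambda=\lambda^*$, the whole sequence converges. ■

We can now state the main result.

**Theorem 3.1** *Let (A1) and (A2) hold with $Z=Y$, and let $\bar\lambda$ be uniformly noncritical.*

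*Then there exist $\delta,C>0$ with the following property. For any sequence $\{\sigma_k\}\subset(0,\bar\sigma]$ and any $\lambda^0$ with $d_{\sigma_0}(\lambda^0)\le\delta$, the exact method has exactly one local trajectory. It converges strongly to $(\bar x,\lambda^*)$, where $\lambda^*\in\mathcal M(\bar x)$ and $\|\lambda^*-\bar\lambda\|\le Cd_{\sigma_0}(\lambda^0)$, and it satisfies (1.6). If $\|\lambda^0-\bar\lambda\|\le\delta$, then in addition*

$$t_k\|h(x^k)\|+\sqrt{t_k}\,\|x^k-\bar x\|\le C\|\lambda^0-\bar\lambda\|\qquad\forall k\ge1 .$$

**Proof.** For small $\delta$, Proposition 3.1 gives a unique $u^1\in N$, and

$$\|\lambda^1-\bar\lambda\|\le Cd_{\sigma_0}(\lambda^0)\le\delta_0 .$$

By (3.5), $\|\lambda^k-\bar\lambda\|$ does not increase, so Proposition 3.1 applies at every later step. Convergence and the bound on $\lambda^*$ follow from Proposition 3.2.

For the rates, fix $n\ge0$ and $\hat\lambda$ as in (3.4). We apply Lemma A.2 with $\kappa=1$, $d=0$ and

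$$c_j=1/\sigma_{n+j-1},\qquad\xi^j=x^{n+j}-\bar x,\qquad\eta^j=\lambda^{n+j}-\hat\lambda,\qquad y^j=h(x^{n+j}).$$

Condition (a.1) is (3.4), and (a.2) follows from (2.6) for two consecutive iterates. For (a.3), let $i\ge2$. Since $G(u^i)=G(u^{i-1})=0$,

$$h'(x^i)^*(\lambda^i-\lambda^{i-1})=G(x^{i-1},\lambda^{i-1})-G(x^i,\lambda^{i-1}).$$

Together with $\|h(x^i)-h'(x^i)(x^i-\bar x)\|\le L\|x^i-\bar x\|^2$, this gives

$$\langle\lambda^i-\lambda^{i-1},h(x^i)\rangle\le L\|x^i-x^{i-1}\|\|x^i-\bar x\|+L\|\lambda^i-\lambda^{i-1}\|\|x^i-\bar x\|^2,$$

which is (a.3). Thus, whenever $\|\lambda^n-\hat\lambda\|\le E_0$, with $E_0$ from Lemma A.2,

$$(t_k-t_n)\|h(x^k)\|+\sqrt{t_k-t_n}\,\|x^k-\bar x\|\le C\|\lambda^n-\hat\lambda\|\qquad\forall k>n. \tag{3.6}$$

Taking $n=0$, $\hat\lambda=\bar\lambda$ and $\delta\le E_0$ proves the last assertion. Taking $\hat\lambda=\lambda^*$, and letting first $k\to\infty$ and then $n\to\infty$, proves (1.6). ■

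The inexact method of Proposition 3.2 can also always be continued in $N$ if $\|\lambda^0-\bar\lambda\|\le\delta_0$. Indeed, (3.5) preserves this bound, and the exact step is admissible.

For smooth problems, the dual starting point need only be generic.

**Corollary 3.1** *Let $Z=Y$, and let $F$ and $h'$ be continuously differentiable near $\bar x$. Suppose that the Gårding inequality holds at every multiplier in $\mathcal M(\bar x)$, and that at least one of these multipliers is noncritical.*

*Then there is an open dense set of points $\lambda^0\in Y$ for each of which the following holds. If $\sup_k\sigma_k$ is small enough, the exact method has a trajectory that converges strongly to a point of $\{\bar x\}\times\mathcal M(\bar x)$ and satisfies (1.6). If the multiplier is unique, this holds for every $\lambda^0\in Y$.*

**Proof.** For $\lambda\in\mathcal M(\bar x)$, let $R(\lambda)$ be the compression of $\frac{\partial G}{\partial x}(\bar x,\lambda)$ to $\ker B$. By (2.4) it is Fredholm of index zero. So $\lambda$ is noncritical exactly when $R(\lambda)$ is invertible, which is an open condition.

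An analytic family of Fredholm operators on a connected open subset of $\mathbb C$ that is invertible at one point is invertible outside a discrete set [9, Section XI.8]. Apply this to the complexification of the affine family $R$ along each line through a noncritical multiplier. It follows that noncritical multipliers are dense in $\mathcal M(\bar x)$.

The set of $\lambda^0$ with $\pi(\lambda^0)$ noncritical is therefore open and dense in $Y$. For such $\lambda^0$, the multiplier $\bar\lambda=\pi(\lambda^0)$ is uniformly noncritical by Proposition 2.1(a), and $d_\sigma(\lambda^0)\to0$ as $\sigma\downarrow0$. Theorem 3.1 applies. ■

**Example 3.1** Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. Let $\bar v\in W^{1,\infty}(\Omega;\mathbb R^p)$ be a harmonic map into the unit sphere, so that $-\Delta\bar v=|\nabla\bar v|^2\bar v$. Take $X=H^1_0(\Omega;\mathbb R^p)$, $Y=L^2(\Omega)$ and

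$$f(x)=\frac12\int_\Omega|\nabla(\bar v+x)|^2,\qquad h(x)=\frac12\big(|\bar v+x|^2-1\big).$$

These mappings are smooth because $H^1\subset L^4$, and $\bar x=0$ has the multiplier $\bar\lambda=-|\nabla\bar v|^2$. The operator $B\xi=\bar v\cdot\xi$ is compact, and its range contains $H^1_0(\Omega)$. Hence the multiplier is unique and (1.5) fails. Furthermore,

$$\langle H\xi,\xi\rangle=\int_\Omega\big(|\nabla\xi|^2-|\nabla\bar v|^2|\xi|^2\big),$$

so (2.4) holds by Rellich's theorem. Noncriticality says that $\bar v$ has no nonzero Jacobi field vanishing on $\partial\Omega$. For every such $\bar v$, stable or unstable, and every $\lambda^0\in L^2$, the method with a sufficiently large fixed $L^2$ penalty has a trajectory converging to the solution in $H^1\times L^2$.

The next example shows that the rates are sharp and that (2.2) alone is insufficient.

**Example 3.2** Let $X=Y$ be the complex space $\ell^2$, regarded as a real Hilbert space. Let $F(x)=zx$ with $|z|=1$, and let $h(x)=(x_n/\sqrt n)_{n\ge1}$. Then $\bar x=\bar\lambda=0$, and (2.2) holds because $\ker B=\{0\}$. For $\sigma_k=\sigma$ and $n>1/\sigma$, the exact method gives

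$$\lambda^k_n=\Big(1+\frac1{zn\sigma}\Big)^{-k}\lambda^0_n,\qquad x^k_n=-\frac{\lambda^k_n}{z\sqrt n}.$$

For $z=1$, Theorem 3.1 applies. Taking $n=k$ shows that the linear maps sending $\lambda^0$ to $\lambda^k$, to $\sqrt{t_k}\,x^k$ and to $t_kh(x^k)$ have norms bounded away from zero. By the uniform boundedness principle, none of these three sequences tends to zero at any prescribed rate for all small $\lambda^0$.

For $z=-1$ or $z=e^{2\pi i/3}$, we have $|1+s/z|<1$ for $0<s<1$. Thus, for every $\sigma$, the iterates diverge from some arbitrarily small $\lambda^0$. In the second case $\|H_\sigma^{-1}\|\le2/\sqrt3$ for all $\sigma$, so self-adjointness cannot be dropped from Proposition 2.1(b).

## 3.2 Linear and superlinear rates

Closedness of the range decides whether an exact step contracts the distance to the multiplier set.

**Theorem 3.2** *Let the assumptions of Theorem 3.1 hold.*

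*(a) If $\operatorname{im}B$ is closed, then (1.5) holds on $N$, and the trajectories in Theorem 3.1 satisfy*

$$\|x^{k+1}-\bar x\|+\|\lambda^{k+1}-\lambda^*\|\le C\sigma_k\|\lambda^k-\lambda^*\|\qquad\forall k\ge1. \tag{3.7}$$

*(b) If $\operatorname{im}B$ is not closed, then for each $\sigma\in(0,\bar\sigma]$ the solution $(x,\lambda)\in N$ of (3.1) satisfies*

$$\limsup_{\tilde\lambda\to\bar\lambda,\ \tilde\lambda\notin\mathcal M(\bar x)}\frac{\operatorname{dist}(\lambda,\mathcal M(\bar x))}{\operatorname{dist}(\tilde\lambda,\mathcal M(\bar x))}=1 .$$

**Proof.** (a) There is $\nu>0$ with $\|B^*\eta\|\ge\nu\operatorname{dist}(\eta,\ker B^*)$ for all $\eta$. Hence, for $u\in N$,

$$\nu\operatorname{dist}(\lambda,\mathcal M(\bar x))\le\|G(\bar x,\lambda)\|\le\rho(u)+L\|x-\bar x\|.$$

Then (3.4) with $\hat\lambda=\pi(\lambda)$ gives

$$\gamma\|x-\bar x\|^2\le r\rho(u)^2+\nu^{-1}\rho(u)\big(\rho(u)+L\|x-\bar x\|\big).$$

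These two estimates imply (1.5).

By (3.5) with $\hat\lambda=\pi(\lambda^k)$,

$$\rho(u^{k+1})=\sigma_k\|\lambda^{k+1}-\lambda^k\|\le\sqrt2\,\sigma_k\operatorname{dist}(\lambda^k,\mathcal M(\bar x)).$$

Applying (3.5) with $\hat\lambda=\pi(\lambda^{k+1})$ to all later steps gives $\|\lambda^{k+1}-\lambda^*\|\le2\operatorname{dist}(\lambda^{k+1},\mathcal M(\bar x))$. Now (3.7) follows from (1.5).

(b) The ratio is at most one by (3.5). There are unit vectors $\eta\perp\ker B^*$ with $\|B^*\eta\|$ arbitrarily small. For $\tilde\lambda=\bar\lambda+s\eta$ with small $s>0$, apply (3.2) to the solution of (3.1) and to $u'=(\bar x,\tilde\lambda)$. This gives $\sqrt\sigma\|\lambda-\tilde\lambda\|\le C_0s\|B^*\eta\|$. So the ratio is at least $1-C_0\|B^*\eta\|/\sqrt\sigma$. ■

Part (a) answers the first two questions of [17, Section 5]. The rate is superlinear however $\sigma_k$ tends to zero. It is linear for every sufficiently small fixed $\sigma$, from a neighborhood independent of $\sigma$, and $F$ need not be a gradient.

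# 4 Multipliers outside the penalty space

We now allow $Z\ne Y$ and assume that $B$ maps $X$ onto $Z$. The constraints are then regular in $Z$, but are penalized in the weaker norm of $Y$. An example is a boundary condition with $Z=H^{1/2}(\partial\Omega)$ and $Y=L^2(\partial\Omega)$.

The multiplier $\bar\lambda\in Z^*$ is unique but need not lie in $Y$, so it cannot serve as the reference point in (3.5). We compare the $k$th iterate instead with the result of a single step with penalty parameter $t_k$.

**Theorem 4.1** *Let (A1) and (A2) hold, let $BX=Z$, and let $\bar\lambda\in Z^*$ be uniformly noncritical.*

*Then there exist $\varepsilon,\bar\sigma>0$ such that for each $\lambda^0\in Y$ there is $\hat\sigma\in(0,\bar\sigma]$ with the following property. If $\{\sigma_k\}\subset(0,\bar\sigma]$ and $\sigma_0\le\hat\sigma$, the exact method has exactly one trajectory with $u^k\in N_\varepsilon$ for $k\ge1$. For this trajectory, $x^k\to\bar x$ in $X$ and $\lambda^k\to\bar\lambda$ in $Z^*$. If $\bar\lambda\notin Y$, then $\|\lambda^k\|\to\infty$.*

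**Proof.** *Solvability of subproblems.* For $x$ near $\bar x$, the operators $h'(x)^*:Z^*\to X$ are uniformly bounded below. Since $h'(x)^*(\lambda-\lambda')=G(x,\lambda)-G(x,\lambda')$, for small $\varepsilon$ we have

$$\|\lambda-\lambda'\|_*\le C\big(\|G(u)-G(u')\|+\|x-x'\|\big)\qquad\forall u,u'\in N_\varepsilon. \tag{4.1}$$

After decreasing $\varepsilon,\gamma$ and increasing $r$, we can therefore omit the last term in (2.6). Both facts hold uniformly for the problems (2.8).

Choose $\bar\sigma$ as in Section 3, and give $X\times Y$ the equivalent norm

$$|||(\xi,\eta)|||_\sigma=\|(\xi,\eta)\|_\sigma+\|\eta\|_* .$$

The proof of Lemma 3.1, together with (4.1), gives $|||u-u'|||_\sigma\le C\|\Psi_\sigma(u)-\Psi_\sigma(u')\|$ on all of $N_\varepsilon\cap(X\times Y)$, again uniformly for (2.8). Applying Lemma A.1 on balls of radius $\varepsilon/2$, we obtain $\delta>0$ with the following property.

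**(S)** Let $\sigma\in(0,\bar\sigma]$, $\tilde\lambda\in Y$ and $u'\in N_{\varepsilon/2}\cap(X\times Y)$. If

$$R:=\|G(u')\|+\sigma^{-1/2}\|h(x')-\sigma(\lambda'-\tilde\lambda)\|\le\delta,$$

then (3.1) has exactly one solution $u\in N_\varepsilon$, and $|||u-u'|||_\sigma\le CR$.

*The reference points.* Apply (S) with $\sigma=1/t$, $\tilde\lambda=\lambda^0$ and $u'=(\bar x,\mu)$, where $\mu\in Y$ is close to $\bar\lambda$ in $Z^*$. Then

$$R\le L\|\mu-\bar\lambda\|_*+t^{-1/2}\|\mu-\lambda^0\| .$$

Since $Y$ is dense in $Z^*$, for all large $t$ this gives a unique $(x_t,\lambda_t)\in N_\varepsilon$ with

$$G(x_t,\lambda_t)=0,\qquad h(x_t)=(\lambda_t-\lambda^0)/t .$$

Letting first $t\to\infty$ and then $\mu\to\bar\lambda$ in the estimate in (S), we get

$$\omega(t):=\sup_{s\ge t}\big(\|x_s-\bar x\|+s^{-1/2}\|\lambda_s-\lambda^0\|\big)\to0\qquad\text{as }t\to\infty. \tag{4.2}$$

*The induction.* For small $\sigma_0$ we have $u^1=(x_{t_1},\lambda_{t_1})$. Suppose that $u^1,\dots,u^k\in N_\varepsilon$ have been constructed, and put $t=t_k$. Apply Lemma A.2 with $\kappa=0$ and

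$$c_j=1/\sigma_{j-1},\qquad\xi^j=x^j-x_t,\qquad\eta^j=\lambda^j-\lambda_t,\qquad y^j=h(x^j),\qquad d=h(x_t).$$

Conditions (a.1) and (a.2) follow from (2.6) without its last term. By (4.1), for $j\ge2$,

$$\langle\lambda^j-\lambda^{j-1},h(x^j)-h(x_t)\rangle\le L\|\lambda^j-\lambda^{j-1}\|_*\|\xi^j\|\le C\|x^j-x^{j-1}\|\|\xi^j\|,$$

which is (a.3). Here $E=2\|\lambda_t-\lambda^0\|\le2\sqrt t\,\omega(t)$. The lemma, (4.1) and (4.2) yield

$$\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|_*+\sqrt{t_k}\,\|h(x^k)\|+\frac{\|\lambda^k-\lambda^0\|}{\sqrt{t_k}}\le C\omega(t_k). \tag{4.3}$$

To construct $u^{k+1}$, put $c=1/\sigma_k$ and apply (S) with $\sigma=\sigma_k$ and $\tilde\lambda=\lambda^k$.

- If $c\le t_k$, take $u'=u^k$. Then $R=\sqrt c\,\|h(x^k)\|\le C\omega(t_k)$.
- If $c>t_k$, take $u'=(x_c,\lambda_c)$. Then $R=\|\lambda^k-\lambda^0\|/\sqrt c\le C\omega(t_k)$.

Since $\omega(t_k)\le\omega(1/\sigma_0)$, estimates (4.1)–(4.3) show that $u'\in N_{\varepsilon/2}$ and $R\le\delta$ in both cases, provided $\hat\sigma$ is small enough. This choice does not depend on $k$.

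The trajectory thus exists and is unique, and (4.3) proves its convergence. Finally, if $\{\lambda^k\}$ has a subsequence bounded in $Y$, then a weak limit point of that subsequence equals $\bar\lambda$, so $\bar\lambda\in Y$. ■

# 5 Stabilized SQP with semismooth data

Let again $Z=Y$. At a point $u=(x,\lambda)$ with $\rho(u)>0$, sSQP computes $u^+=(x^+,\lambda^+)$ from

$$\begin{aligned}
G(u)+J(u)(x^+-x)+h'(x)^*(\lambda^+-\lambda)&=0,\\
h(x)+h'(x)(x^+-x)-\rho(u)(\lambda^+-\lambda)&=0.
\end{aligned} \tag{5.1}$$

For twice differentiable optimization problems in finite dimensions, with $J(u)=\frac{\partial G}{\partial x}(u)$, superlinear convergence under noncriticality is proved in [18].

We assume instead that the bounded operators $J(u)$ satisfy $\operatorname{dist}(J(u),\mathcal H)\to0$ as $u\to\bar u$, and that

$$G(x,\lambda)-G(\bar x,\lambda)-J(x,\lambda)(x-\bar x)=o(\|x-\bar x\|) \tag{5.2}$$

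as $x\to\bar x$, uniformly for $\lambda$ near $\bar\lambda$. In finite dimensions, with $\mathcal H=\partial_xG(\bar u)$, both conditions hold for any choice $J(u)\in\partial_xG(u)$ if $F$ and $h'$ are semismooth at $\bar x$. The uniformity comes from the chain rule [4, Section 2.6], since $G(\cdot,\lambda)$ is a linear image of $(F,h')$ with locally bounded coefficients.

**Theorem 5.1** *In addition to the assumptions of Theorem 3.1, let $\operatorname{im}B$ be closed, and let $J$ be as above.*

*Then from any starting point close enough to $\bar u$, iteration (5.1) is uniquely defined. It either stops at a point of $\{\bar x\}\times\mathcal M(\bar x)$ or converges to one superlinearly.*

**Proof.** Let $u$ lie in a small fixed neighborhood of $\bar u$. Put $A=h'(x)$, $J=J(u)$, $\sigma=\rho(u)$ and

$$e=\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M(\bar x)).$$

By Theorem 3.2(a) and the Lipschitz continuity of $\Phi$, we have $e/\ell\le\sigma\le Ce$. Assume $e>0$. Then $4r\|x-\bar x\|^2\le\sigma\le\bar\sigma$ if the neighborhood is small.

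For arbitrary $(\xi,\eta)$, estimates (2.7) hold with $a=J\xi+A^*\eta$, $y=A\xi$ and $m=\|x-\bar x\|$. The proofs of Lemmas 2.1 and 3.1 therefore give

$$\|(\xi,\eta)\|_\sigma\le C\big(\|J\xi+A^*\eta\|+\sigma^{-1/2}\|A\xi-\sigma\eta\|\big). \tag{5.3}$$

The same holds along the segment joining $(J,A)$ to $(H^0,B)$. By Lemma A.1, the linear system (5.1) has a unique solution.

Put $\xi=x-\bar x$, $\eta=\lambda-\pi(\lambda)$, $\xi^+=x^+-\bar x$ and $\eta^+=\lambda^+-\pi(\lambda)$. Since $G(\bar x,\lambda)=B^*\eta$, system (5.1) and condition (5.2) give, uniformly as $e\to0$,

$$\begin{aligned}
J\xi^++A^*\eta^+&=(A-B)^*\eta+J\xi-G(x,\lambda)+G(\bar x,\lambda)=o(e),\\
A\xi^+-\sigma\eta^+&=A\xi-h(x)-\sigma\eta=O(e^2).
\end{aligned}$$

By (5.3), $\xi^+=o(e)$ and $\eta^+=o(\sqrt e)$. The first equation then gives $B^*\eta^+=o(e)$, so $\operatorname{dist}(\lambda^+,\mathcal M(\bar x))=o(e)$.

Let $P$ be the orthogonal projector onto $\ker B^*$. Since $PB=0$, the second equation gives $\sigma P\eta^+=O(e^2)$. Hence $\eta^+=O(e)$.

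Thus the new error satisfies $e^+=o(e)$, and $\|u^+-u\|=O(e)$. From a starting point close enough to $\bar u$, the errors $e_k$ are at least halved at each step. The iterates then stay in the neighborhood and converge to some $u^*\in\{\bar x\}\times\mathcal M(\bar x)$, with

$$\|u^{k+1}-u^*\|=O(e_{k+1})=o(e_k)=o(\|u^k-u^*\|).\qquad■$$

# 6 Concluding remarks and open questions

In finite dimensions, noncriticality yields both convergence and an error bound. In Hilbert spaces these two consequences separate. Uniform noncriticality gives convergence of the method of multipliers, while closedness of the range decides whether the exact step is a contraction.

Several questions remain.

1. Theorem 3.1 needs a multiplier in $Y$ and no regularity of the constraints. Theorem 4.1 needs regular constraints and no regularity of the multiplier. We expect intermediate results when $Z$ is an interpolation space between $\operatorname{im}B$ and $Y$.
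2. The rates (1.6) are proved only for the exact method. We do not know whether they persist under the relative tolerance of Proposition 3.2.
3. Theorem 5.1 uses semismoothness, whereas the method of multipliers does not need it. Merely Lipschitzian data are not covered for sSQP.
4. With inequality constraints, noncriticality does not ensure solvability of the exact subproblems even in finite dimensions [17, Example 4.1]. It would be useful to find a condition on pointwise inequality constraints that restores solvability and is weaker than SOSC.

# Appendix

The first lemma is a version of the classical method of continuity.

**Lemma A.1** *Let $V$ and $W$ be Banach spaces, and let $\mathcal B\subset V$ be a closed ball with center $u^0$ and radius $R>0$. Let $\Psi^0,\Psi^1:\mathcal B\to W$ be Lipschitz-continuous, with $\Psi^0$ affine and its linear part invertible. Suppose that $\Psi^s=(1-s)\Psi^0+s\Psi^1$ satisfies*

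$$\|u-u'\|\le C_0\|\Psi^s(u)-\Psi^s(u')\|\qquad\forall u,u'\in\mathcal B,\ \ \forall s\in[0,1].$$

*Then $\Psi^1(\mathcal B)$ contains the open ball of radius $R/C_0$ around $\Psi^1(u^0)$.*

**Proof.** Call $s$ good if, for each closed ball $\mathcal B'\subset\mathcal B$ with center $u$ and radius $t>0$, the set $\Psi^s(\mathcal B')$ contains the open ball $O$ of radius $t/C_0$ around $\Psi^s(u)$.

For this it suffices that $\Psi^s$ be an open mapping on $\operatorname{int}\mathcal B$. Indeed, the assumed inequality shows that $\Psi^s(\mathcal B')$ is closed and that the boundary of $\mathcal B'$ is mapped outside $O$. Thus $\Psi^s(\mathcal B')\cap O$ is nonempty, closed and open in $O$. In particular, $0$ is good.

Let $s$ be good, and let $s'$ be so close to $s$ that $Q=\Psi^{s'}-\Psi^s$ has Lipschitz constant at most $1/(4C_0)$. If $\|w-\Psi^{s'}(u)\|\le t/(2C_0)$, then

$$v\mapsto(\Psi^s)^{-1}(w-Q(v))$$

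is a well-defined contraction of $\mathcal B'$ into itself. Its fixed point solves $\Psi^{s'}(v)=w$. Hence $\Psi^{s'}$ is open on $\operatorname{int}\mathcal B$, and $s'$ is good. The admissible size of $|s'-s|$ does not depend on $s$, so $1$ is good. ■

The second lemma turns summed estimates into estimates for the last iterate.

**Lemma A.2** *For any $\gamma,r,L>0$ there exist $E_0,C>0$ with the following property. Let $c_1,\dots,c_n\ge8r$ and $t_j=c_1+\dots+c_j$. Let $\xi^1,\dots,\xi^n\in X$ and $\eta^0,\dots,\eta^n,d\in Y$, and put*

$$y^j=(\eta^j-\eta^{j-1})/c_j,\qquad E=\|\eta^0\|+t_n\|d\|.$$

*Let $\kappa\in\{0,1\}$ and $\kappa E\le E_0$. Suppose that, for $j\ge1$,*

$$\gamma\|\xi^j\|^2+\langle\eta^j,y^j-d\rangle\le r\|y^j-d\|^2, \tag{a.1}$$

*and that, for $j\ge2$,*

$$\gamma\|\xi^j-\xi^{j-1}\|^2+c_j\langle y^j,y^j-y^{j-1}\rangle\le r\|y^j-y^{j-1}\|^2+\kappa rc_j^2\|\xi^j\|^2\|y^j\|^2, \tag{a.2}$$

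$$c_j\langle y^j,y^j-d\rangle\le L\|\xi^j-\xi^{j-1}\|\|\xi^j\|+\kappa Lc_j\|\xi^j\|^2\|y^j\|. \tag{a.3}$$

*Then $\ \|\eta^n\|+t_n\|y^n\|+\sqrt{t_n}\,\|\xi^n\|\le CE$.*

**Proof.** Expanding $\|\eta^j-c_jy^j\|^2$ and using (a.1) with $4r\le c_j/2$, we obtain

$$\|\eta^j\|^2+2\gamma c_j\|\xi^j\|^2+\frac12c_j^2\|y^j\|^2\le\|\eta^{j-1}\|^2+2c_j\|d\|\|\eta^j\|+\frac12c_j^2\|d\|^2 .$$

Summation shows that $e=\max_j\|\eta^j\|$ satisfies $e^2\le E^2+2Ee$, and then that

$$e\le3E,\qquad\sum_jc_j\|\xi^j\|^2\le\frac{4E^2}\gamma,\qquad c_j\|y^j\|\le4E. \tag{a.4}$$

Next, multiply (a.2) by $2/c_j$ and use

$$2\langle y^j,y^j-y^{j-1}\rangle=\|y^j\|^2-\|y^{j-1}\|^2+\|y^j-y^{j-1}\|^2 .$$

This gives

$$\|y^j\|^2+\frac{2\gamma}{c_j}\|\xi^j-\xi^{j-1}\|^2\le\|y^{j-1}\|^2+a_j\|y^j\|^2,\qquad a_j=2\kappa rc_j\|\xi^j\|^2 .$$

With $E_0^2=\gamma/(16r)$, (a.4) gives $\sum_ja_j\le\frac12$. Summing from $m+1$ onward, for any $m\ge1$, we get

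$$\max_{j\ge m}\|y^j\|^2\le2\|y^m\|^2,\qquad\sum_{j>m}\frac{\|\xi^j-\xi^{j-1}\|^2}{c_j}\le\frac{\|y^m\|^2}\gamma. \tag{a.5}$$

Now sum (a.3) over $j>m$. By the Cauchy–Schwarz inequality, (a.4) and (a.5),

$$\sum_{j>m}c_j\|y^j\|^2\le\Big(\sqrt2\,t_n\|d\|+\frac{2LE}\gamma+\frac{4\sqrt2\,\kappa LE^2}\gamma\Big)\|y^m\|\le C_1E\|y^m\|,$$

where $C_1$ depends only on $\gamma,r,L$. Since $\|y^k\|^2\le2\|y^j\|^2$ for $j\le k$, it follows that

$$(t_k-t_m)\|y^k\|^2\le2C_1E\|y^m\|,\qquad1\le m<k\le n. \tag{a.6}$$

Put $b_k=t_k\|y^k\|$, and let $m$ be the least index with $t_m\ge t_k/3$.

- If $t_m\ge2t_k/3$, then $c_m\ge t_k/3$. By (a.4) and (a.5), $b_k\le3\sqrt2\,c_m\|y^m\|\le17E$.
- If $t_m<2t_k/3$, then $m<k$, and (a.6) gives $b_k^2\le18C_1Eb_m$.

By induction, $b_k\le\max\{17,18C_1\}E$ for all $k\le n$.

Hence $\|y^n-d\|\le CE/t_n$. Finally, (a.1), (a.4) and $t_n\ge8r$ give $\gamma\|\xi^n\|^2\le CE^2/t_n$. ■
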